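\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Rall}{R^{all}_{T,i}}
\newcommand{\Rcond}{R^{cond}_{T,i}}

\title{Learning switched non-linear dynamical systems for all switching rules from one randomly switched trajectory}
\author{Claude}
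\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a switched non-linear system learned under i.i.d.\ switching can be trusted under other switching rules, including feedback rules. We consider Gaussian excitation and measurable transition maps with $\|f(x)\|\le a\|x\|+b$, where $a<1$. We show that the state density under any rule exceeds the training density by a factor of order at most $(1+\|x\|)^\gamma$. Here $\gamma=\log(1/p)/\log\frac{1+a^2}{2a}$, and $p$ is the smallest mode probability. Least squares on a trajectory of length $T$ is then accurate under all rules simultaneously, at the price of a factor $(\log T)^{\gamma/2}$. No estimator achieves a smaller dimension-free exponent, and in every dimension $d\ge4$ the exponent is optimal up to an absolute factor. For H\"older classes of any smoothness the logarithmic price disappears.
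\end{abstract}

\tableofcontents

\section{Introduction}
Dynamical systems are often identified under one operating protocol and then used under another. For a switched system, the protocol is the rule that selects the modes. We consider the model
\begin{equation}\label{eq:model}
X_{t+1}=f^*_{s(t+1)}(X_t)+\varepsilon_{t+1},\qquad X_0=0,
\end{equation}
with unknown maps $f_1^*,\dots,f_K^*:\R^d\to\R^d$. The training data are the states and modes of one trajectory of length $T$, along which the modes are i.i.d.\ with probabilities $p_1,\dots,p_K$. \citet{WT26} bound the error of empirical risk minimization (ERM) in this model in terms of the effective sample size $Tp_i$. They measure the error on a test trajectory that switches with the same probabilities.

A main reason to learn each mode separately, however, is to predict what happens when one mode is held fixed, or when a controller chooses the modes. Such a rule routinely produces mode sequences that are exponentially unlikely during training, and these may lead the state to regions where nothing has been learned. This raises the following question. \emph{How much accuracy is lost when the test trajectory may follow an arbitrary switching rule?}

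\subsection{Contributions}
We answer this question for Gaussian excitation, under the drift condition of \citet{WT26} and with no assumption of continuity, mixing or overlap.
\begin{enumerate}
\item We show that i.i.d.\ switching covers every switching rule. Uniformly in time, the ratio of the two state densities is bounded by a power of $1+\|x\|$, with an explicit exponent $\gamma$ that does not depend on $d$ (Theorem~\ref{thm:cover}).

\item We prove an oracle inequality for ERM that holds for all rules at once, including rules designed from the data (Theorem~\ref{thm:erm}). Changing the rule costs a factor $(\log T)^{\gamma/2}$. For H\"older classes we obtain the rate $(Tp_i)^{-2\beta/(2\beta+d)}$ for every $\beta>0$, without logarithms (Corollary~\ref{cor:holder}).

\item We prove lower bounds for arbitrary estimators (Theorem~\ref{thm:lower}). The exponent $\gamma$ is exact in the limit $d\to\infty$, and is correct up to an absolute factor for every $d\ge4$. In particular, the rarest mode affects how well \emph{every} mode can be learned.

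\item For contracting modes we find the exact exponent of the density ratio in every dimension (Theorem~\ref{thm:contract}). As the stability margin $1-a$ shrinks, it grows like $(1-a)^{-1}$, whereas $\gamma$ grows like $(1-a)^{-2}$.
\end{enumerate}

\subsection{Related work}
\paragraph{Learning dynamical systems from one trajectory.}
The closest work is \citet{WT26}, whose model and risk we start from. For $K=1$, see \citet{ZSM22}, \citet{ZT22} and \citet{KVR26}. These papers evaluate the error under the law of the training process or under its invariant measure. For switched linear systems (see e.g.\ \citealp{SMS22}) our question has an easy answer, since a bound on the parameter error controls predictions everywhere. \citet{CKMR26} obtain uniform bounds for deterministic switched non-linear systems, using independently sampled states and source conditions in a kernel space. For general classes, errors in one region say nothing about errors in another, so one has to compare the state distributions themselves.

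\paragraph{Distribution shift in reinforcement learning.}
Bounds on the ratio of state distributions are a standard \emph{assumption} in off-policy learning \citep{MS08}. \citet{MW24} observe that bounded ratios are rarely credible on unbounded state spaces, and assume a tail bound on the ratio instead. Under mixing and overlap of the action probabilities alone, off-policy evaluation can be polynomially slower than on-policy evaluation \citep{HW23}. Conditions under which random actions explore a finite state space are given by \citet{LB18}. We \emph{derive} overlap from stability. Theorem~\ref{thm:cover} and the tail bound \eqref{eq:tail} show that every moment of the density ratio is bounded, uniformly over rules. We know of no earlier bound of this kind for the model \eqref{eq:model}.

\paragraph{Techniques.}
Our upper bound uses a variant of the filling scheme of \citet{CO60}; a related recursive clipping of densities appears in \citet{HCJ23}. The new point is that the unfilled mass decays doubly exponentially, at a rate that can be computed. We also use standard excursion arguments \citep{MT09} and the offset inequality \citep{LRS15}. Our lower bound adapts the combination lock \citep{KS96}. The difficulty is that Gaussian noise can jump over the stages of a lock. In low dimension we prevent this with a snowflake embedding in the spirit of \citet{A83}.

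\section{Problem setup and main results}
Let $K\ge2$, and label the modes so that $p:=p_1=\min_ip_i>0$. Write
\[
w:=1/p\ge2,\qquad \mu_i:=Tp_i,\qquad \calI_i:=\{0\le t<T:s(t+1)=i\}.
\]
A \emph{switching rule} $\pi$ chooses $s(t+1)$ from the states and modes up to time $t$, possibly with extra randomness that is independent of the excitation. We write $\Prob^\pi,\E^\pi$ for the law of \eqref{eq:model} under $\pi$, and $g_t^\pi$ for the continuous density of $X_t$, $t\ge1$. The superscript is omitted for the i.i.d.\ training rule. The norm $\|\cdot\|$ is Euclidean.

For a fixed function $f$, define
\[
R^\pi_{T,i}(f):=\frac1T\sum_{t=0}^{T-1}\E^\pi\|f(X_t)-f_i^*(X_t)\|^2,\qquad \Rall(f):=\sup_\pi R^\pi_{T,i}(f).
\]
For the training rule, $R^\pi_{T,i}$ is the conditional risk $\Rcond$ of \citet{WT26}. When an estimator is substituted for $f$, these risks refer to a fresh test trajectory and are functions of the training data. The ERM over a class $\calF$ is
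\begin{equation}\label{eq:erm}
\widehat f_i\in\arg\min_{f\in\calF}\sum_{t\in\calI_i}\|X_{t+1}-f(X_t)\|^2 .
\end{equation}

\subsection{Preliminaries}
For $a\in(0,1)$ and $b\ge0$, let $\calS(a,b)$ be the set of Borel maps $f:\R^d\to\R^d$ with $\|f(x)\|\le a\|x\|+b$ for all $x$. The following two assumptions are in force throughout.

\begin{assumption}[Gaussian excitation]\label{ass:noise}
The $\varepsilon_t$ are i.i.d.\ $\mathcal N(0,I_d)$, and independent of the training modes.
\end{assumption}

\begin{assumption}[Stability]\label{ass:growth}
The maps $f_1^*,\dots,f_K^*$ belong to $\calS(a,b)$.
\end{assumption}

Two comments put these assumptions in context. Both claims are proved in Appendix~\ref{app:claims}.
\begin{itemize}
\item \citet{WT26} assume that the training chain satisfies
\begin{equation}\label{eq:drift}
\E\big[e^{\alpha\|X_{t+1}\|^2}\mid X_t=x\big]\le\rho e^{\alpha\|x\|^2}+B
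\end{equation}
for some $\alpha>0$, $\rho\in(0,1)$ and $B<\infty$. For Gaussian excitation this is essentially Assumption~\ref{ass:growth}, by Claim~\ref{cl:drift}.
\item They also allow general sub-gaussian excitation. No density comparison is possible in that generality, by Claim~\ref{cl:discrete}.
\end{itemize}

\begin{claim}\label{cl:drift}
Under Assumption~\ref{ass:noise}, condition \eqref{eq:drift} implies Assumption~\ref{ass:growth} with $a=\sqrt{1-2\alpha}$ and some $b=b(\alpha,\rho,B,p)$. Conversely, Assumption~\ref{ass:growth} implies \eqref{eq:drift} for every $\alpha<(1-a^2)/2$, with suitable $\rho,B$.
\end{claim}

\begin{claim}\label{cl:discrete}
There are two contracting affine modes on $\R$, with Rademacher excitation in place of Assumption~\ref{ass:noise}, and sets $E_t\subset[-2,2]$ with the following property. We have $\Prob(X_t\in E_t)=p^t$, while $X_t\in E_t$ almost surely if mode $1$ is held fixed.
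\end{claim}

Our results are expressed through
\begin{equation}\label{eq:gamma}
\lambda:=\frac{1+a^2}{2a}>1,\qquad \gamma:=\frac{\log(1/p)}{\log\lambda}.
\end{equation}
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(a,b,d)$ and may change from line to line. Since $\gamma\ge\log2/\log\lambda$, a factor $C$ can always be absorbed into $C^\gamma$.

\subsection{Main results}
\begin{theorem}[Coverage]\label{thm:cover}
For every switching rule $\pi$, every $t\ge1$ and every $x\in\R^d$,
\[
g_t^\pi(x)\le\big(C(1+\|x\|)\big)^\gamma g_t(x).
\]
\end{theorem}

The value of $\lambda$ has a simple interpretation. A single jump from the origin to radius $r$ has log-probability about $-r^2/2$. Climbing from radius $r$ to radius $\kappa r$ with the help of the dynamics costs at least about $(\kappa-a)^2r^2/2$. Making the initial jump longer instead costs an extra $(\kappa^2-1)r^2/2$. Climbing is the cheaper option only if $\kappa>\lambda$. This suggests that only the last $\log\|x\|/\log\lambda$ modes matter for reaching $x$, and the training rule imitates each of them with probability at least $p$.

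\begin{theorem}[ERM under all rules]\label{thm:erm}
Let $\calF\subset\calS(a,b)$ be finite, and let $T\ge2$. For each mode $i$, the estimator \eqref{eq:erm} satisfies
\[
\E\,\Rall(\widehat f_i)\le(C\log T)^{\gamma/2}\left(\min_{f\in\calF}\Rcond(f)+\frac{\log T\,\log(2|\calF|)}{\mu_i}\right).
\]
\end{theorem}

The supremum over rules is inside the expectation, so the rule may be a controller computed from the learned model. The class need not contain $f_i^*$, and infinite classes are handled by taking $\calF$ to be a net. No mixing parameter appears.

To state the result for smooth classes, tile $\R^d$ by half-open unit lattice cubes $U$, and put $\langle U\rangle:=1+\sup_{x\in U}\|x\|$.

\begin{corollary}[H\"older class]\label{cor:holder}
Let $\beta,L>0$ and $\nu\ge0$. Suppose that $\mu_i\ge1$ and that $\|f_i^*\|_{C^\beta(U)}\le L\langle U\rangle^\nu$ for every cube $U$. Then least squares over a suitable finite net on each cube gives an estimator with
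\[
\E\,\Rall(\widehat f_i)\le C'\mu_i^{-\frac{2\beta}{2\beta+d}},
\]
where $C'$ depends only on $(a,b,d,p,\beta,L,\nu)$.
\end{corollary}

This is the classical rate for regression with $\mu_i$ independent samples \citep{S82}. The other modes need not be smooth. For comparison, Corollary 1 of \citet{WT26} concerns the training rule only, gives this exponent only for $\beta>d/2$, and contains logarithms and a dependence parameter. On the other hand, it is a high-probability statement about ERM over the whole class, and it allows sub-gaussian excitation.

We now show that the factor in Theorem~\ref{thm:erm} is a feature of the problem. Let $\pi_1$ be the rule that always selects the rarest mode.

\begin{definition}\label{def:unavoidable}
Fix $a$, $d$, $b\ge1$ and the mode probabilities. An exponent $\theta>0$ is \emph{unavoidable} if both of the following hold.
\begin{itemize}
\item[(a)] The ratio $g_t^{\pi_1}(x)/[(1+\|x\|)^\theta g_t(x)]$ is unbounded as $t$, $x$ and the maps in $\calS(a,b)$ vary.
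\item[(b)] For each $i$ and all large $T$, there are two systems with maps in $\calS(a,b)$, differing only in mode $i$, such that every estimator satisfies
\begin{equation}\label{eq:minimax}
\E\,R^{\pi_1}_{T,i}(\widehat f_i)\ge\frac{(\log T)^{1+\theta/2}}{\mu_i}
\end{equation}
for at least one of them. Yet a single function has risk $\Rcond=O(\log T/\mu_i)$ for both.
\end{itemize}
\end{definition}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $a\in(0,1)$ and $b\ge1$.
\begin{enumerate}
\item[(i)] Every $\theta\in(0,\gamma)$ is unavoidable once $d$ is sufficiently large.
\item[(ii)] There is an absolute constant $c_*>0$ such that $c_*\gamma$ is unavoidable for every $d\ge4$.
\item[(iii)] Every positive $\theta<\log(1/p)/\log(2/a)$ is unavoidable for every $d\ge1$.
\end{enumerate}
\end{theorem}

For two-element classes, Theorem~\ref{thm:erm} gives the rate $(\log T)^{1+\gamma/2}/\mu_i$. By (i), this power of the logarithm cannot be lowered by any estimator, uniformly in the dimension. By (iii), the exponent is asymptotically exact in every dimension as $a\to0$.

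The exponent $\gamma$ is smallest for uniform switching, $p=1/K$, and a more elaborate open-loop training signal does not improve on this. For any training signal that is independent of the excitation and uses mode $i$ an expected number $\mu_i\asymp T$ of times, the bound \eqref{eq:minimax} holds with $1/K$ in place of $p$ in the exponents and a feedback rule in place of $\pi_1$ (Section~\ref{sec:lower}, Step 4).

We do not determine the exact optimal exponent in a fixed dimension, nor its order as $a\to1$ when $d\le3$. The systems in Theorem~\ref{thm:lower} are piecewise constant. For contracting systems the exponent in Theorem~\ref{thm:cover} is smaller, and we find it exactly.

\begin{theorem}[Contracting modes]\label{thm:contract}
Suppose in addition that every $f_i^*$ is $a$-Lipschitz. Then Theorem~\ref{thm:cover} holds with $\gamma$ replaced by $\gamma_c:=\log(1/p)/\log(1/a)$. In every dimension, there is a switched linear system of this kind for which it fails with any smaller exponent.
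\end{theorem}

As $a\to1$, we have $\gamma_c\sim\log(1/p)/(1-a)$ and $\gamma\sim2\log(1/p)/(1-a)^2$.

\section{Proof of Theorems \ref{thm:cover} and \ref{thm:erm}}
Let $\phi$ be the standard Gaussian density. Given a rule $\pi$, put $\pi_t(i\mid x):=\Prob^\pi(s(t+1)=i\mid X_t=x)$. For a finite measure $h$, which we identify with its density when it has one, define
\[
Q_th(y):=\int\sum_i\pi_t(i\mid x)\,\phi(y-f_i^*(x))\,h(dx).
\]
Let $P$ be the same operator with $p_i$ in place of $\pi_t(i\mid x)$. Then $Q_t$ maps the law of $X_t$ under $\pi$ to $g^\pi_{t+1}$, and
\begin{equation}\label{eq:QP}
Q_th\le wPh.
\end{equation}
We use two weight functions. With $\sigma:=(1-a^2)/(1+a^2)$, set
\[
W(x):=e^{\sigma\|x\|^2/2},\qquad V(x):=(1-\sigma)^{-d/2}\exp\left(\frac{\sigma(a\|x\|+b)^2}{2(1-\sigma)}\right).
\]
Put $\sigma_0:=a^2\sigma/(1-\sigma)=(1-a^2)/2<\sigma$. For some constants $c_1,c_2\ge0$,
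\begin{equation}\label{eq:VW}
\log\frac{V(x)}{W(x)}=c_1-\frac{\sigma-\sigma_0}{2}(\|x\|-c_2)^2,\qquad\text{and}\qquad\frac{1-\sigma_0}{1-\sigma}=\lambda^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
There is a centered ball $\calB$, whose radius $r_0$ depends only on $(a,b,d)$, such that the following hold for every rule and every $t\ge0$.
\begin{enumerate}
\item[(i)] Both $\sup_yW(y)Q_th(y)$ and $\int WQ_th$ are at most $\int V\,dh$.
\item[(ii)] $V\le W/e$ outside $\calB$, $\ \E^\pi[W(X_t)+V(X_t)]\le C$, and $\Prob^\pi(X_t\in\calB)\ge1/2$.
\item[(iii)] Let $r_1:=ar_0+b$ and $\psi(y):=\frac12(2\pi)^{-d/2}e^{-(\|y\|+r_1)^2/2}$. Then $\phi(y-f_i^*(x))\ge2\psi(y)$ for all $x\in\calB$ and all $i,y$. Moreover, $g_{t+1}\ge\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Completing the square shows that the supremum and the integral of $y\mapsto W(y)\phi(y-m)$ are both at most $(1-\sigma)^{-d/2}\exp(\frac{\sigma\|m\|^2}{2(1-\sigma)})$. This gives (i). By \eqref{eq:VW}, $V\le W/e$ outside a ball and $V\le W/e+C$ everywhere. Hence $\E^\pi W(X_{t+1})\le\E^\pi W(X_t)/e+C$. Iterating, and enlarging the ball with the help of Markov's inequality, gives (ii). The first part of (iii) follows from $\|f_i^*(x)\|\le r_1$ on $\calB$, and the second part then follows from (ii).
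\end{proof}

In particular, for every rule and all $t,r\ge0$,
\begin{equation}\label{eq:tail}
\E^\pi\big[(1+\|X_t\|)^2\one\{\|X_t\|\ge r\}\big]\le Ce^{-\sigma r^2/4}.
\end{equation}

Let $Nh:=\one_{\calB^c}Ph$ be the training operator killed on entering $\calB$. The first proposition bounds the density under any rule by short excursions of the training chain. It is proved in Section~\ref{sec:fill}.

\begin{proposition}[Domination by short excursions]\label{prop:fill}
There is a constant $A=A(a,b,d)$ such that, for every rule and all $1\le k\le t$,
\[
g_t^\pi\le A\sum_{l=0}^{k-1}w^lN^l\psi+A\exp\big(-\lambda^{2(k-1)}\big).
\]
\end{proposition}

For $r\ge0$, let $k=k(r)$ be the least positive integer with $\exp(-\lambda^{2(k-1)})\le\min_{\|y\|\le r}\psi(y)$. Then $\lambda^{k-1}\le C(1+r)$, and the remainder above is at most the term $l=0$ on the ball of radius $r$. Thus
\begin{equation}\label{eq:dom}
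w^{k-1}\le(C(1+r))^\gamma,\qquad g_t^\pi(y)\le2A\sum_{l<k}w^lN^l\psi(y)\quad\text{for }t\ge k,\ \|y\|\le r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Take $k=k(\|x\|)$. If $t<k$, then \eqref{eq:QP} gives $g^\pi_t\le w^tg_t\le w^{k-1}g_t$. If $t\ge k$, then Lemma~\ref{lem:basic}(iii) gives $N^l\psi\le P^lg_{t-l}=g_t$ for $l<k$. Since $w\ge2$, \eqref{eq:dom} yields $g_t^\pi(x)\le4Aw^{k-1}g_t(x)$. In both cases the first bound in \eqref{eq:dom} concludes the proof.
\end{proof}

The second proposition compares averages under any rule with empirical averages over the training data. It is proved in Section~\ref{sec:transfer}.

\begin{proposition}[Transfer from the sample]\label{prop:transfer}
Let $\mathcal G$ be a finite family of Borel functions $\R^d\to[0,1]$ that vanish for $\|x\|>r$. Put $L(G):=\sup_\pi T^{-1}\sum_{t<T}\E^\pi G(X_t)$. For any $\widehat G\in\mathcal G$ chosen from the training data,
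\[
\E L(\widehat G)\le\frac{(C(1+r))^\gamma}{\mu_i}\left(\E\sum_{t\in\calI_i}\widehat G(X_t)+\log(2|\mathcal G|)\right).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
We prove a local version, which will also give Corollary~\ref{cor:holder}. For a Borel set $E$, write $R(f;E)$ for any of our risks with the loss multiplied by $\one_E$. Let $\widehat f$ minimize \eqref{eq:erm} with the sum restricted to $X_t\in E$. Put
\[
\Delta_f:=(f-f_i^*)\one_E,\qquad Z_f:=\sum_{t\in\calI_i}\Big(\tfrac12\langle\varepsilon_{t+1},\Delta_f(X_t)\rangle-\tfrac18\|\Delta_f(X_t)\|^2\Big).
\]
Successive conditioning gives $\E e^{Z_f}=1$, so $\E\max_fZ_f\le\log|\calF|$ by Jensen's inequality. For any fixed $f\in\calF$, the optimality of $\widehat f$ reads
\[
\frac12\sum_{t\in\calI_i}\|\Delta_{\widehat f}(X_t)\|^2\le4Z_{\widehat f}+\sum_{t\in\calI_i}\Big(\|\Delta_f(X_t)\|^2-2\langle\varepsilon_{t+1},\Delta_f(X_t)\rangle\Big).
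\]
Taking expectations,
\[
\E\sum_{t\in\calI_i}\|\Delta_{\widehat f}(X_t)\|^2\le2\mu_i\min_{f\in\calF}\Rcond(f;E)+8\log|\calF| .
\]
Now apply Proposition~\ref{prop:transfer} to the functions $\|\Delta_f(x)\|^2\one\{\|x\|\le r\}/(2r+2b+1)^2$, which take values in $[0,1]$. We obtain
\begin{equation}\label{eq:local}
\E\,\Rall\big(\widehat f;E\cap\{\|x\|\le r\}\big)\le(C(1+r))^\gamma\left(\min_{f\in\calF}\Rcond(f;E)+\frac{(1+r)^2\log(2|\calF|)}{\mu_i}\right).
\end{equation}
Take $E=\R^d$ and $r^2=4\sigma^{-1}\log T$. By \eqref{eq:tail}, the region $\|x\|>r$ contributes at most $C/T$ to the risk under any rule. The theorem follows.
\end{proof}

\section{Proof of Proposition \ref{prop:fill}}\label{sec:fill}
Let $A$ be large enough that $A\psi\ge1$ on $\calB$. It will be enlarged in Step 3, and the constants $C$ below do not depend on it. Let $u_{t,0}$ be the law of $X_t$ under $\pi$, so that $u_{t,0}=g_t^\pi$ for $t\ge1$. Define recursively
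\[
u_{t+1,k+1}:=(Q_tu_{t,k}-A\psi)_+,\qquad0\le k\le t .
\]
Thus $u_{t,k}$ is the mass that remains when up to $A\psi$ is removed at each of the last $k$ steps.

\medskip\noindent\textit{Step 1: The removed mass.}
For $0\le l<t$, put $v_{t,l}:=u_{t,l}-u_{t,l+1}$. Then $v_{t,0}=\min(g_t^\pi,A\psi)$. The map $z\mapsto z_+$ is nondecreasing and $1$-Lipschitz, so by induction
\[
0\le v_{t+1,l+1}\le Q_tv_{t,l}.
\]
On $\calB$ we have $g_{t+1}^\pi\le1\le A\psi$. Hence $u_{t+1,1}$ vanishes there, and so does $v_{t+1,l+1}$. By \eqref{eq:QP}, $v_{t+1,l+1}\le wNv_{t,l}$, and therefore $v_{t,l}\le Aw^lN^l\psi$. Summing over $l<k$ gives
\begin{equation}\label{eq:split}
g_t^\pi\le A\sum_{l<k}w^lN^l\psi+u_{t,k}.
\end{equation}

\medskip\noindent\textit{Step 2: A recursion for the remaining mass.}
Let
\[
M_k:=\sup_{t\ge k}\int V\,du_{t,k},\qquad n_k:=\log(A/M_k).
\]
By Lemma~\ref{lem:basic}(ii), $M_0\le C$. If some $M_k$ is zero, then so are all later ones, and we consider only the indices before that. By Lemma~\ref{lem:basic}(i), the function $h:=Q_tu_{t,k}$ satisfies
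\begin{equation}\label{eq:two}
h\le M_k/W,\qquad\int Wh\le M_k .
\end{equation}
The first inequality confines the remaining mass to large radii. Indeed, if $u_{t+1,k+1}(y)>0$, then $A\psi(y)W(y)<M_k$, and hence
\[
n_k<-\log\big(\psi(y)W(y)\big)\le\frac{1-\sigma}{2}(\|y\|+C)^2 .
\]
So $\|y\|\ge\sqrt{2n_k/(1-\sigma)}-C$. If $n_k$ exceeds a suitable constant, \eqref{eq:VW} shows that at every such point
\[
\log\frac{V(y)}{W(y)}\le-\frac{\sigma-\sigma_0}{1-\sigma}\,n_k+C\sqrt{n_k}=-(\lambda^2-1)n_k+C\sqrt{n_k}.
\]
Since $u_{t+1,k+1}\le h$, the second inequality in \eqref{eq:two} now gives
\[
M_{k+1}\le M_k\exp\big(-(\lambda^2-1)n_k+C\sqrt{n_k}\big),
\]
and therefore
\begin{equation}\label{eq:rec}
n_{k+1}\ge\lambda^2n_k\big(1-C/\sqrt{n_k}\big).
\end{equation}

\medskip\noindent\textit{Step 3: Solving the recursion.}
We can make $n_0\ge\log(A/C)$ as large as we wish by enlarging $A$. Once $\lambda(1-C/\sqrt{n_0})\ge1$, induction in \eqref{eq:rec} gives $n_k\ge\lambda^kn_0$. Substituting this back into \eqref{eq:rec}, we get for large $A$
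\[
n_k\ge\lambda^{2k}n_0\Big(1-\frac{C}{\sqrt{n_0}}\sum_{j\ge0}\lambda^{-j/2}\Big)\ge\lambda^{2k}.
\]
Finally, \eqref{eq:two} and $W\ge1$ give $u_{t,k}\le M_{k-1}\le A\exp(-\lambda^{2(k-1)})$. Together with \eqref{eq:split}, this proves the proposition.\qed

\section{Proof of Proposition \ref{prop:transfer}}\label{sec:transfer}
Since $L(G)\le1$ and $\mu_i\le T$, we may assume that $T$ exceeds any given constant. Let $k=k(r)$ and
\[
\Phi(G):=\sum_{l<k}w^l\int G\,N^l\psi .
\]
We bound the terms $t<k$ by one and the others by \eqref{eq:dom}. Since $k\le2^{k-1}\le w^{k-1}$,
\begin{equation}\label{eq:LPhi}
L(G)\le w^{k-1}/T+2A\,\Phi(G).
\end{equation}
Extend the training trajectory to all times, and let $\mathcal A_t:=\sigma(\varepsilon_u,s(u):u\le t)$.

\medskip\noindent\textit{Step 1: Counting excursions.}
Set $\tau_0:=0$ and $\tau_{j+1}:=\min\{t\ge\tau_j+2:X_t\in\calB\}$. When $X_t\notin\calB$, Lemma~\ref{lem:basic} gives $\E[W(X_{t+1})\mid\mathcal A_t]\le W(X_t)/e$. Hence $e^{t-\tau_j}W(X_t)$, started at time $\tau_j+2$ and stopped at $\tau_{j+1}$, is a supermartingale. As $W\ge1$ and $X_{\tau_j}\in\calB$,
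\[
\E[e^{\tau_{j+1}-\tau_j}\mid\mathcal A_{\tau_j}]\le e^2\,\E[W(X_{\tau_j+2})\mid\mathcal A_{\tau_j}]\le C_1
\]
for a constant $C_1\ge e^2$. Put $J:=\lfloor T/(2\log C_1)\rfloor\ge cT$. Markov's inequality gives $\Prob(\tau_J>T)\le e^{-T/2}$, and so $J\,\Prob(\tau_J>T)\le1$.

\medskip\noindent\textit{Step 2: Weighting each excursion.}
Define
\[
Y_j(G):=\sum_{l=0}^{k-1}w^{l-k+1}\,\one\{\tau_j+l+1<\tau_{j+1}\}\,G(X_{\tau_j+l+1})\,\one\{s(\tau_j+l+2)=i\}.
\]
This variable is $\mathcal A_{\tau_{j+1}}$-measurable. It lies in $[0,2]$, because the weights are geometric and $w\ge2$.

Given $\mathcal A_{\tau_j}$, the density of $X_{\tau_j+1}$ is at least $\psi$. The event $\{\tau_j+l+1<\tau_{j+1}\}$ says that the next $l$ states lie outside $\calB$. On this event, $X_{\tau_j+l+1}$ therefore has sub-probability density at least $N^l\psi$. The following mode is independent of the past, so
\[
\E[Y_j(G)\mid\mathcal A_{\tau_j}]\ge p_iw^{1-k}\Phi(G).
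\]

\medskip\noindent\textit{Step 3: Uniformity over $\mathcal G$.}
We have $e^{-y/2}\le1-y/4$ on $[0,2]$. Successive conditioning thus gives, for each fixed $G$,
\[
\E\exp\Big(\tfrac14Jp_iw^{1-k}\Phi(G)-\tfrac12\sum_{j<J}Y_j(G)\Big)\le1 .
\]
The maximum of the exponent over $\mathcal G$ therefore has expectation at most $\log|\mathcal G|$. Different excursions use different times, and all weights are at most one, so
\[
\sum_{j<J}Y_j(G)\le\sum_{t\in\calI_i}G(X_t)+2J\,\one\{\tau_J>T\}.
\]
With Step 1, this yields
\[
Jp_iw^{1-k}\,\E\Phi(\widehat G)\le2\,\E\sum_{t\in\calI_i}\widehat G(X_t)+4+4\log|\mathcal G| .
\]
The proposition follows from $Jp_i\ge c\mu_i$, \eqref{eq:LPhi} and the first bound in \eqref{eq:dom}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
We build a chain of small windows at geometrically growing radii. The state is carried from one window towards the next only if the correct mode is used. The directions of the windows must be chosen so that the noise gains nothing by skipping windows.

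For $\kappa>1$, put $v(\kappa):=(\kappa-a)^2/(\kappa^2-1)$, and note that $v(\kappa)<1$ exactly when $\kappa>\lambda$. Call $\kappa>\lambda$ \emph{admissible} in dimension $d$ if there are $\eta>0$ and unit vectors $e_0,e_1,\ldots\in\R^d$ with
\begin{equation}\label{eq:adm}
v(\kappa)\big(1-\kappa^{-2n-2}\big)\le(1-\eta)\,\big\|e_{j+n}-a\kappa^{-n-1}e_j\big\|^2\qquad\text{for all }j,n\ge1 .
\end{equation}
Theorem~\ref{thm:lower} follows at once from the next two lemmas.

\begin{lemma}\label{lem:lock}
If $\kappa$ is admissible, then every positive $\theta<\theta_\kappa:=\log(1/p)/\log\kappa$ is unavoidable.
\end{lemma}

\begin{lemma}\label{lem:adm}
(i) Every $\kappa>\lambda$ is admissible for all large $d$. (ii) For $d\ge4$ there is an admissible $\kappa$ with $\log\kappa\le C_*\log\lambda$, where $C_*$ is an absolute constant. (iii) The value $\kappa=2/a$ is admissible for all $d$.
\end{lemma}

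\subsection{Proof of Lemma \ref{lem:lock}}
Here constants may also depend on $\kappa$ and $\eta$. Let $k$ be a large integer, let $r\ge k$ be real, and fix a word $\omega_1,\dots,\omega_k$ of modes. Put
\[
x_j:=r\kappa^je_j\quad(0\le j\le k),\qquad m_0:=0,\qquad m_j:=ar\kappa^{j-1}e_j\quad(1\le j\le k+1).
\]
Let $D_j$ be the unit ball around $x_j$. For large $k$, these balls are disjoint from each other and from $\calB$.

In \emph{System 0}, the map $f^*_{\omega_{j+1}}$ equals $m_{j+1}$ on $D_j$ for each $0\le j<k$, and all other values of all maps are zero. \emph{System 1} is the same, except that $f_i^*=m_{k+1}$ on $D_k$. Since $\|m_{j+1}\|=a\|x_j\|$ and $b\ge1$, both systems satisfy Assumption~\ref{ass:growth}. Define
\[
q_{jl}:=\Prob(m_j+\varepsilon_1\in D_l),\qquad\Pi_l:=q_{00}\,q_{11}\cdots q_{ll},\qquad\Pi_{-1}:=1 .
\]

\medskip\noindent\textit{Step 1: Leaving the chain is costly.}
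We claim that, with $\zeta:=e^{-cr^2}$,
\begin{equation}\label{eq:skip}
\Pi_{j-1}\,q_{jl}\le\zeta\,\Pi_l\qquad\text{for }0\le j\le k+1,\ 0\le l\le k,\ j\ne l .
\end{equation}
For $l\ge j-1$ we have $\|x_l-m_j\|\ge(1-a)r$. Bounding the Gaussian density on $D_l$ by its extreme values then gives
\begin{equation}\label{eq:ld}
-\log q_{jl}=(1+o(1))\|x_l-m_j\|^2/2\qquad(r\to\infty),
\end{equation}
uniformly in these indices.

Let $1\le j<l$ and $n=l-j$. Then
\[
\sum_{u=j}^l\|x_u-m_u\|^2=r^2\kappa^{2l}v(\kappa)(1-\kappa^{-2n-2})\le(1-\eta)\|x_l-m_j\|^2
\]
by \eqref{eq:adm}. For $j=0<l$, the sum equals $r^2[1+v(\kappa)(\kappa^{2l}-1)]$. This is at most $(1-\eta')\|x_l\|^2$, where $\eta':=(1-v(\kappa))(1-\kappa^{-2})>0$. So \eqref{eq:ld} gives $q_{jl}\le\zeta\,q_{jj}\cdots q_{ll}$ whenever $j<l$, which is \eqref{eq:skip}.

If $j=l+1$, then \eqref{eq:skip} says that $q_{l+1,l}\le\zeta$. If $j\ge l+2$, it follows from $q_{l+1,l+1}\le\zeta$. Both bounds hold by \eqref{eq:ld}.

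\medskip\noindent\textit{Step 2: The probability of reaching the last window.}
Condition on the whole training signal $s$. Put $z_{t,l}:=\Prob(X_t\in D_l\mid s)/\Pi_l$ and $z_{t,-1}:=1$. Let $\chi_{t,l}$ be the indicator that $t\ge l$ and that the last $l$ modes up to time $t$ are $\omega_1,\dots,\omega_l$, with $\chi_{t,0}:=1$.

In either system, $f^*_{s(t+1)}(X_t)$ is one of $m_0,\dots,m_{k+1}$. It equals $m_j$ with $j\ge1$ only if $X_t\in D_{j-1}$, and for $j\le k$ this also requires $s(t+1)=\omega_j$. Thus \eqref{eq:skip} gives
\[
z_{t+1,l}\le\one\{s(t+1)=\omega_l\}\,z_{t,l-1}+\zeta\sum_{\substack{0\le j\le k+1\\ j\ne l}}z_{t,j-1},
\]
where the indicator is read as $1$ for $l=0$. Since $r\ge k$, we have $2(k+1)^2\zeta\le p^k$ for large $k$. Induction on $t$, starting from $z_{0,l}=0$, now gives
\[
z_{t,l}\le\chi_{t,l}+2(l+1)(k+1)\zeta\le2\qquad(0\le l\le k).
\]
In particular,
\begin{equation}\label{eq:train}
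\Prob(X_t\in D_k\mid s)\le\Pi_k(\chi_{t,k}+p^k).
\end{equation}

Next, let $\pi$ be any rule that selects $\omega_{j+1}$ on $D_j$ for $j<k$, and let $t\ge k+1$. With probability at least $1/2$, the state at time $t-k-1$ lies in $\calB$, where all maps vanish. Requiring it then to visit $D_0,\dots,D_{k-1}$ in order, we find that in both systems
\begin{equation}\label{eq:test}
g_t^\pi(y)\ge\tfrac12\Pi_{k-1}\,\phi(y-m_k).
\end{equation}
The right-hand side has mass $\Pi_k/2$ on $D_k$.

\medskip\noindent\textit{Step 3: The two lower bounds.}
Take $\omega=(1,\dots,1)$ and $\pi=\pi_1$. By \eqref{eq:train}, $\Prob(X_t\in D_k)\le2p^k\Pi_k$.

For part (a) of Definition~\ref{def:unavoidable}, take $r=k$ and $t=k+1$. By \eqref{eq:test}, some $x\in D_k$ has
\[
g_t^{\pi_1}(x)/g_t(x)\ge p^{-k}/4=\kappa^{k\theta_\kappa}/4 .
\]
Since $\|x\|\le k\kappa^k+1$, letting $k\to\infty$ proves (a).

For part (b), let $k$ be the largest integer with $\kappa^k\le\sqrt{\log T}/(\log\log T)^2$. Then $k\asymp\log\log T$. By \eqref{eq:ld}, $-\log\Pi_k\asymp r^2\kappa^{2k}$. This is $o(\log T)$ at $r=k$, and it tends to infinity with $r$. By continuity, for large $T$ we may choose $r\ge k$ so that
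\[
\mu_ip^k\Pi_k=1/8,\qquad\text{and then}\qquad\|m_{k+1}\|^2=a^2r^2\kappa^{2k}\asymp\log T .
\]
Drive the two systems with the same modes and excitation. Their training data agree unless $X_t\in D_k$ and $s(t+1)=i$ for some $t<T$. This event has probability at most $2\mu_ip^k\Pi_k=1/4$, so the two laws of the data are within total variation distance $1/4$.

On $D_k$, every function $f$ satisfies $\|f\|^2+\|f-m_{k+1}\|^2\ge\|m_{k+1}\|^2/2$. By \eqref{eq:test}, the risks $R^{\pi_1}_{T,i}(f)$ in the two systems add up to at least
\[
\frac{T-k-1}{T}\cdot\frac{\Pi_k}{2}\cdot\frac{\|m_{k+1}\|^2}{2}\ \ge\ \frac{c\,p^{-k}\log T}{\mu_i}.
\]
Integrating against the minimum of the two data laws shows that the two expected risks of any estimator add up to at least $3/4$ of this quantity. As $p^{-k}=(\log T)^{\theta_\kappa/2-o(1)}$, we obtain \eqref{eq:minimax}.

Finally, the map $f_i^*$ of System 0 has zero risk in System 0. In System 1, its risk $\Rcond$ is at most $2p^k\Pi_k\|m_{k+1}\|^2=O(\log T/\mu_i)$. This proves the lemma.

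\medskip\noindent\textit{Step 4: Other training signals.}
We also justify the statement made after Theorem~\ref{thm:lower}. Steps 1 and 2 use only that $s$ is independent of the excitation, and they hold with $1/K$ in place of $p$. Averaging over all $K^k$ words shows that some $\omega$ satisfies
\[
\sum_{t<T}\E\big[\chi_{t,k}\,\one\{s(t+1)=i\}\big]\le K^{-k}\mu_i .
\]
For this word, \eqref{eq:train} bounds the total variation distance by $2\mu_iK^{-k}\Pi_k$. The proof of \eqref{eq:minimax} then goes through with $1/K$ in place of $p$, for the rule $\pi$ of Step 2.\qed

\subsection{Proof of Lemma \ref{lem:adm}}
For (i), let $e_j$ run cyclically through the standard basis. The squared norm in \eqref{eq:adm} is at least $1$ if $d$ does not divide $n$, and at least $(1-\kappa^{-d})^2$ otherwise. Both exceed $v(\kappa)$ for large $d$.

For (iii), take all $e_j$ equal. With $\kappa=2/a$ we have $1-v(\kappa)=(3-a^2)/(\kappa^2-1)>2\kappa^{-2}$. The squared norm is at least $(1-a\kappa^{-2})^2>1-2\kappa^{-2}>v(\kappa)$.

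For (ii), put $\delta:=1-a$. Then $\lambda=1+\delta^2/(2a)$, so $\log\lambda\ge\delta^2/4$. Let $C_0\ge4$ be an absolute constant, chosen below. If $\delta>1/C_0$, then $\log\lambda\ge1/(4C_0^2)$, and the claim follows from (iii) because $2/a\le4\lambda$.

Suppose now that $\delta\le1/C_0$. Take $\kappa:=1+\xi$ with $\xi:=C_0\delta^2\le\delta$. Then $\log\kappa\le4C_0\log\lambda$ and $v(\kappa)\le(2\delta)^2/(2\xi)=2/C_0<1$. Since $1-\kappa^{-2n-2}\le\min(1,4n\xi)$, the left side of \eqref{eq:adm} is at most
\begin{equation}\label{eq:lhs}
(8/C_0)\min(1,n\xi).
\end{equation}

Choose $H=16^h$ with $1\le\xi H<16$, and fix distinct points $y_0,\dots,y_{15}$ in $\{0,\frac38,\frac34\}^3$. For $0\le j<H$ with base-$16$ digits $j_1,\dots,j_h$, most significant first, put
\[
z_j:=\frac12\sum_{u=1}^h4^{1-u}y_{j_u}\in[0,\tfrac12]^3 .
\]
Suppose that $j$ and $j'$ first differ at digit $u$. Then $|j-j'|<16^{1-u}H$, and some coordinate of $z_j-z_{j'}$ has modulus at least $\frac12\,4^{1-u}(\frac38-\frac14)$. Hence
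\[
\|z_j-z_{j'}\|^2\ge\frac{|j-j'|}{256H}.
\]
Extend $z_j$ with period $H$, and set $e_j:=(z_j,\sqrt{1-\|z_j\|^2})\in\R^4\subset\R^d$.

With $\rho_n:=a\kappa^{-n-1}$, the squared norm in \eqref{eq:adm} equals
\[
(1-\rho_n)^2+\rho_n\|e_{j+n}-e_j\|^2 .
\]
If $n\le H/2$, then $\rho_n\ge e^{-9}/2$, and the residues of $j$ and $j+n$ modulo $H$ differ by at least $n$. The second term is then at least an absolute constant times $n\xi$. If $n>H/2$, then $\rho_n\le(1+\xi)^{-1/(2\xi)}\le2^{-1/2}$, and the first term is at least an absolute constant.

So the squared norm is at least $c_0\min(1,n\xi)$, where $c_0\in(0,1)$ is absolute and does not depend on $C_0$. By \eqref{eq:lhs}, the choice $C_0=16/c_0$ gives \eqref{eq:adm} with $\eta=1/2$.\qed

\section{Proofs for H\"older and contracting classes}
\subsection{Proof of Corollary \ref{cor:holder}}
In this proof, constants may depend on all the parameters listed in the corollary. We use the following entropy bound \citep[Theorem 2.7.1]{VW96}. For all $L',\delta>0$, the ball of radius $L'$ in $C^\beta(U)$ has a $\delta$-net in the uniform norm of log-cardinality at most $C(L'/\delta)^{d/\beta}$. The same then holds for any subset of the ball, with the net chosen inside the subset.

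As is usual for unbounded designs \citep{KKW09}, we coarsen the resolution away from the origin. Put
\[
\delta:=\mu_i^{-\beta/(2\beta+d)},\qquad\delta_U:=\delta\,\langle U\rangle^{\nu+\beta(\gamma+d+3)/d}.
\]
Let $\calF_U\subset\calS(a,b)$ be a $\delta_U$-net, in the uniform norm on $U$, of the maps in $\calS(a,b)$ with $C^\beta(U)$ norm at most $L\langle U\rangle^\nu$. We can choose it with
\[
\log|\calF_U|\le C\delta^{-d/\beta}\langle U\rangle^{-(\gamma+d+3)}.
\]
Let $r^2:=4\sigma^{-1}\log(e\mu_i)$. On each cube that meets the ball of radius $r$, let $\widehat f_i$ be the least squares fit over $\calF_U$ to the data with $X_t\in U$. Elsewhere let $\widehat f_i=0$; by \eqref{eq:tail}, this region contributes at most $C/\mu_i$ to the risk.

By \eqref{eq:tail} again, $\Prob(X_t\in U)\le Ce^{-c\langle U\rangle^2}$. Apply \eqref{eq:local} with $E=U$ and radius $\langle U\rangle$, and sum over the cubes that were used:
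\begin{align*}
\E\,\Rall(\widehat f_i)&\le\frac{C}{\mu_i}+C\sum_U\left(\langle U\rangle^\gamma\delta_U^2e^{-c\langle U\rangle^2}+\frac{\delta^{-d/\beta}\langle U\rangle^{-d-1}+\langle U\rangle^{\gamma+2}}{\mu_i}\right)\\
&\le C\left(\delta^2+\frac{\delta^{-d/\beta}}{\mu_i}+\frac{(1+r)^{\gamma+d+2}}{\mu_i}\right).
\end{align*}
Each of the three terms is $O(\mu_i^{-2\beta/(2\beta+d)})$.\qed

\subsection{Proof of Theorem \ref{thm:contract}}
\noindent\textit{Step 1: The upper bound.}
We compare transition densities from two starting points, as in dimension-free Harnack inequalities \citep{W97}. Fix $y$, and let $k$ be the least positive integer with $a^{2k}(1+\|y\|)^2\le\sigma/4$. Then $w^k\le(C(1+\|y\|))^{\gamma_c}$. For $t\le k$, the bound follows from \eqref{eq:QP}.

For $t>k$, let $\xi$ have the law of $X_{t-k}$ under $\pi$, and fix $x\in\calB$. Run the training chain from $\xi$ and from $x$ with the same modes and excitation, both independent of $\xi$. Let $m$ and $m'$ be the respective states after $k$ steps, before the last excitation is added. By \eqref{eq:QP},
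\[
g_t^\pi(y)\le w^k\,\E\phi(y-m).
\]
Also, $\|m-m'\|\le a^k\|\xi-x\|$, and $m'$ is independent of $\xi$. With $Z:=\|y-m'\|$,
\[
\phi(y-m)\le\phi(y-m')\,e^{a^k\|\xi-x\|Z}\le\phi(y-m')\exp\left(\frac{\sigma\|\xi-x\|^2}{4}+\frac{Z^2}{4(1+\|y\|)^2}\right).
\]
By Lemma~\ref{lem:basic}(ii), $\E e^{\sigma\|\xi-x\|^2/4}\le C$. If $Z\le2(\|y\|+r_1)$, the last term in the exponent is bounded by a constant. Otherwise, $\phi(y-m')e^{Z^2/4}\le e^{-Z^2/4}\le C\psi(y)$. Hence
\[
g_t^\pi(y)\le Cw^k\big(P^k\delta_x(y)+\psi(y)\big)\qquad\text{for every }x\in\calB,
\]
where $\delta_x$ is the point mass at $x$. Integrate over $x\in\calB$ against the training law of $X_{t-k}$, which gives $\calB$ mass at least $1/2$. Since $\psi\le g_t$, we obtain $g_t^\pi(y)\le Cw^kg_t(y)$.

\medskip\noindent\textit{Step 2: Sharpness.}
Let $f_1^*(x)=ax$, and let the other maps be zero. Write $\phi_l$ for the density of $\mathcal N(0,\sum_{u=0}^la^{2u}I_d)$. Condition on the length of the final run of mode $1$. As $t\to\infty$, we find that $g_t\to(1-p)\sum_{l\ge0}p^l\phi_l$ and $g_t^{\pi_1}\to\phi_\infty$ pointwise. Moreover, $\phi_l(y)/\phi_\infty(y)\le C\exp(-ca^{2l}\|y\|^2)$. At $\|y\|=a^{-k}$, this gives
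\[
\lim_{t\to\infty}\frac{g_t(y)}{g_t^{\pi_1}(y)}\le Cp^k\sum_{j\in\mathbb Z}p^j\exp(-ca^{2j}).
\]
The series converges, and $p^k=\|y\|^{-\gamma_c}$. Letting $k\to\infty$ rules out every smaller exponent.\qed

\appendix
\section{Stability and excitation}\label{app:claims}
\begin{proof}[Proof of Claim~\ref{cl:drift}]
The left side of \eqref{eq:drift} is finite only if $\alpha<1/2$, and it then equals
\[
(1-2\alpha)^{-d/2}\sum_ip_i\exp\left(\frac{\alpha\|f_i^*(x)\|^2}{1-2\alpha}\right).
\]
Keep a single term, and bound the right side of \eqref{eq:drift} by $(1+B)e^{\alpha\|x\|^2}$. This gives
\[
\|f_i^*(x)\|^2\le(1-2\alpha)\left(\|x\|^2+\frac1\alpha\log\frac{1+B}{p}\right),
\]
which proves the first statement. Conversely, if Assumption~\ref{ass:growth} holds and $a^2<1-2\alpha$, then the first display is locally bounded and is $o(e^{\alpha\|x\|^2})$ as $\|x\|\to\infty$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:discrete}]
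Take $f_1^*(x)=x/8$ and $f_2^*(x)=x/8+1/2$. Then $X_t=\sum_{u<t}8^{-u}\xi_{t-u}$, where $\xi_u\in\{-1,1\}$ in mode $1$ and $\xi_u\in\{-\frac12,\frac32\}$ in mode $2$. Distinct digits differ by at least $1/2$, and $\frac52\sum_{u\ge1}8^{-u}<\frac12$. So $X_t$ determines all its digits, and hence all past modes. Let $E_t$ be the set of values of $X_t$ that can be reached using mode $1$ only.
\end{proof}

\end{document}
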